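# On the Best Orthonormal Transform for the Block Wishart Model of High-Dimensional Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-domain methods for learning the conditional independence graph of a $p$-dimensional stationary Gaussian time series model its discrete Fourier transform (DFT) as $M$ independent blocks of $K$ i.i.d. complex Gaussian vectors. The $M$ spectral estimates are then independent Wishart matrices. We ask how accurate this model can be made by replacing the DFT with any orthonormal transform along time that keeps a fraction $\eta=2KM/n$ of the $n$ dimensions. Fix $\eta$ strictly between $1/(r+1)$ and $1/r$ for an integer $r\ge1$, and let $p\ge4$ and $M$ be large. Over well-conditioned series of fixed memory $L\ge r$, with freely chosen block covariances, the minimax Hellinger error is of order $\min\{1,p/M^{4r}\}$ for the spectral estimates and $\min\{1,\sqrt{np}/M^{2r}\}$ for the transformed vectors. If the block covariances must be values of the spectral density, the order is $\min\{1,\sqrt{np}/M^2\}$ for every $r$. Thus the exponent of the admissible dimension is a step function of the fraction of data kept. The lower bounds use series whose graph is a matching. The upper bounds use a new family of tapers and a random correction.

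## I. Introduction

Let $x(t)\in\mathbb R^p$ be a zero-mean stationary Gaussian time series with autocovariance $R(\tau)=\mathbb E\{x(t+\tau)x^\top(t)\}$ and power spectral density (PSD) $S(f)=\sum_\tau R(\tau)e^{-j2\pi f\tau}$. Its conditional independence graph (CIG) joins two components when the corresponding entry of $S^{-1}(f)$ is not identically zero [2].

Tugnait [1] estimates this graph from $n$ samples by splitting the DFT vectors into $M$ blocks of $K$ adjacent frequencies, with $2KM\approx n$. The vectors are modeled as independent and proper complex Gaussian, with one covariance per block. A sparse-group lasso penalty is added to the resulting negative log-likelihood, which depends on the data only through the $M$ block sample covariances. The model rests on a limit theorem for fixed $p$ and finitely many frequencies [3, Theorem 4.4.1], but it is used with $p$, $M$ and $K$ all growing.

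Two points in [1] suggest a design problem. That paper stresses that the DFT is unitary, so that its output is a sufficient statistic, and argues that all of this statistic should be used. It also mentions projections onto lower-dimensional subspaces and leaves open whether they have a role here. We show that they do. Discarding dimensions extends the range of $p$ over which the model is valid, and we determine by how much.

### A. Related Work

For fixed $p$, the Wishart approximation to smoothed periodograms is classical [3], [5]. For scalar series, the DFT vector is in general not close in Hellinger distance to an independent one, although the two experiments are equivalent in Le Cam's sense [6]. The discrepancy is expressed in [7] through a biorthogonal transform that depends on the PSD.

For $p$ proportional to $K$, the papers [8]–[10] compare smoothed periodograms with Wishart-type matrices through operator norms and eigenvalue statistics. In [8], [9], variation of the PSD within a block produces a correction of order $(K/n)^2$. The same effect underlies Proposition 1(ii) below. Recent work on sparse inverse PSDs [21], [22] analyzes particular estimators. In [4], a transform that makes the data blockwise i.i.d. is taken as given. We know of no earlier lower bound on the error of the block model that holds for all orthonormal transforms.

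Several of our tools have antecedents. Averaging tapered segments is Welch's method [11], and our taper for $r=1$ is a familiar bell from local Fourier analysis [12]. Multicarrier pulse design also trades redundancy against interference [13]. The dimension count in Lemma 1 parallels the Hamming bound for quantum codes, with our exactness conditions in the role of those in [15]. Thresholds of the form $1/(r+1)$ also occur for vector-valued Gabor systems [14]. Averaging a Gaussian likelihood ratio over a compact group is standard (see, e.g., [16]), as is the Schwinger–Dyson argument of Lemma 6 (see, e.g., [17]).

### B. Our Contributions

Let $\eta=2KM/n$, $p\ge4$, and let $M$ be large. The constants below depend on the distance of $\eta$ from the stated threshold.

(i) If $\eta>1/(r+1)$, every orthonormal transform has Wishart error at least of order $\min\{1,p/M^{4r}\}$ on one of $r$ explicit series (Theorem 1).

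(ii) If $\eta<1/r$, one transform attains this order for all well-conditioned series of a given finite memory, uniformly in $K$ (Theorem 2). We also obtain matching bounds for the transformed vectors, and for the model whose block covariances are values of the PSD.

(iii) Keeping the sufficient statistic has a price (Proposition 1). For $K\ge M$, any transform that drops at most two dimensions needs $p=o(M^2)$, and the DFT needs $p=o(M^{3/2})$. For finite memory, dropping any fixed positive fraction allows every $p=o(M^4)$.

### C. Outline and Notation

Sec. II formulates the problem. Sec. III gives the lower bounds and Sec. IV the constructions. Sec. V relates them to the consistency range in [1]. Proofs are in Appendices A–D.

We write $j=\sqrt{-1}$, and use $*$, $\top$ and $H$ for conjugate, transpose and conjugate transpose. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Positive constants $c,C$ may change between occurrences and never depend on $n,p,K,M$. The relation $a\asymp b$ means $cb\le a\le Cb$. We set $\varphi(x)=x/(1+x)$, so that $\varphi(x)\asymp\min\{1,x\}$ and $\varphi(x)\to1$ as $x\to\infty$.

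## II. Background and Problem Formulation

### A. Orthonormal Transforms

A *transform* is a deterministic complex $2KM\times n$ matrix $U$ with orthonormal rows $u_m$. It is divided into $K\times n$ blocks $U_k$, $k=\pm1,\dots,\pm M$, with $U_{-k}=U_k^*$. Let $B_k$ index the rows of $U_k$, and define

$$y_m=\sum_{t=0}^{n-1}u_m(t)x(t),\qquad \hat S_k=\frac1K\sum_{m\in B_k}y_my_m^H .\tag{1}$$

The conjugate blocks carry no further information, so $U$ keeps $2KM$ of the $n$ real dimensions of each component. In [1], $u_m(t)=n^{-1/2}e^{-j2\pi mt/n}$ and $B_k=\{(k-1)K+1,\dots,kK\}$ for $k>0$.

Extend the rows by zero, and define the *lag matrices*

$$[Z_\tau]_{mm'}=\sum_tu_m(t+\tau)\,u_{m'}^*(t).\tag{2}$$

They satisfy $Z_0=I$, $Z_{-\tau}=Z_\tau^H$ and $\|Z_\tau\|\le1$. We write $Z^{(k\ell)}$ for the $(k,\ell)$ block of a matrix $Z$.

Let $d_k(\tau)=K^{-1}\operatorname{tr}Z_\tau^{(kk)}$, let $D_\tau$ be the diagonal matrix with blocks $d_k(\tau)I_K$, and put

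$$E_\tau=Z_\tau-D_\tau .$$

Thus $D_\tau$ is the orthogonal projection of $Z_\tau$ onto the diagonal matrices that are constant on each block.

### B. The Block Model and Its Errors

Let $P$ be the true law of the vectors $y_m$. Given positive definite matrices $\Sigma=(\Sigma_1,\dots,\Sigma_M)$, let $Q_\Sigma$ be the law under which the vectors $y_m$, $m\in B_k$, $k>0$, are independent $\mathcal N_c(0,\Sigma_k)$. Let $\hat P$ and $\hat Q_\Sigma$ be the corresponding laws of $(\hat S_1,\dots,\hat S_M)$. The latter is a product of scaled complex Wishart laws, which are singular if $K<p$.

We measure discrepancy by

$$h(P,Q)=\sqrt{1-\rho^2},\qquad \rho=\int\sqrt{dP\,dQ}.$$

This is a metric, it is within a factor $\sqrt2$ of the Hellinger distance, and it cannot increase on passing to a statistic. The total variation distance lies between $1-\rho$ and $h$.

Put $\bar\Sigma_k=\mathbb E\hat S_k$. Given frequencies $\tilde f_1,\dots,\tilde f_M$, write $Q_S$ for the model with $\Sigma_k=S(\tilde f_k)$. We study three errors:

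$$e_{\rm vec}=h(P,Q_{\bar\Sigma}),\qquad e_{\rm W}=h(\hat P,\hat Q_{\bar\Sigma}),\qquad e_{\rm S}=h(\hat P,\hat Q_S).\tag{3}$$

The first concerns the joint density of the transformed vectors. The second concerns only the matrices that the estimator of [1] uses. The third also requires, as [1] does, that the block covariances be values of the PSD.

For the upper bounds we assume the following, for an integer $r\ge1$ and constants $\mu,\beta>0$.

- **(A1)** The series is zero-mean, stationary and Gaussian, and $\sum_\tau(1+|\tau|)^{2r}\|R(\tau)\|\le\mu$.
- **(A2)** $S(f)\succeq\beta I$ for all $f$.

A series has *memory* $L$ if $R(\tau)=0$ for $|\tau|>L$.

### C. Gaussian Vectors

Stack all the $y_m$, conjugates included, into a vector $y$. It is a unitary image of a real Gaussian vector. Its covariances $\mathbb E\,yy^H$ under $P$ and $Q_{\bar\Sigma}$ are

$$\Gamma=\sum_\tau Z_\tau\otimes R(\tau),\qquad \bar\Gamma=\sum_\tau D_\tau\otimes R(\tau).\tag{4}$$

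Since $U$ has orthonormal rows, uniform eigenvalue bounds on $S(f)$ pass to $\Gamma$ and $\bar\Gamma$.

We use two standard facts. First, consider centered real Gaussian laws with positive definite covariances $\Gamma_1,\Gamma_2$, and let $\lambda_i$ be the eigenvalues of $\Gamma_1^{-1}\Gamma_2$. With $t_i=(\lambda_i-1)/(\lambda_i+1)$, we have $\rho^2=\prod_i(1-t_i^2)^{1/2}$. Hence

$$h^2\le\sum_it_i^2\le\|\Gamma_1^{-1}\|^2\,\|\Gamma_1-\Gamma_2\|_F^2 .\tag{5}$$

Second, if $\xi$ is centered real Gaussian with covariance at most $\chi I$, then for every complex matrix $A$,

$$\big(\mathbb E|\xi^\top A\xi-\mathbb E\,\xi^\top A\xi|^4\big)^{1/4}\le C\chi\|A\|_F .\tag{6}$$

## III. Lower Bounds

For $\tau\ge1$, let $x^{(\tau)}$ consist of $q=\lfloor p/2\rfloor$ pairs $(a_i,b_i)$ with

$$a_i(t)=\tfrac12\,b_i(t-\tau)+\tfrac{\sqrt3}2\,\varepsilon_i(t),\tag{7}$$

where all the $b_i(t)$ and $\varepsilon_i(t)$ are independent standard Gaussian variables. If $p$ is odd, add an independent unit white noise component. The eigenvalues of the PSD lie in $[\frac12,\frac32]$, the memory is $\tau$, and the CIG is a matching.

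The block model is exact for $x^{(\tau)}$ when $E_\tau=0$. If $E_1=\dots=E_r=0$, the rows of $U$ and their first $r$ shifts span $2(r+1)KM$ dimensions, but only $n+r$ are available. Lemma 1 makes this obstruction quantitative.

**Lemma 1.** For every $r\ge1$ there is $c_r>0$ such that every transform satisfies

$$\max_{1\le\tau\le r}\|E_\tau\|_F^2\ge c_r\,(K/n)^{4r}\,\big(2(r+1)KM-n-r\big).\quad\bullet$$

**Theorem 1 (Lower bounds).** Let $r\ge1$ and $\eta_0>1/(r+1)$. There are $c>0$ and $M_0$, depending only on $r$ and $\eta_0$, with the following property. Let $p\ge4$, $M\ge M_0$, $K\ge1$, and let $U$ be any transform with $2KM\ge\eta_0n$.

(a) For some $\tau\in\{1,\dots,r\}$, the series $x^{(\tau)}$ has

$$e_{\rm vec}\ge\varphi\Big(\frac{c\sqrt{np}}{M^{2r}}\Big),\qquad e_{\rm W}\ge\varphi\Big(\frac{c\,p}{M^{4r}}\Big).$$

Replacing $\bar\Sigma$ in (3) by any other positive definite matrices reduces these two errors by at most an absolute constant factor.

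(b) For every choice of $\tilde f_1,\dots,\tilde f_M$, the series $x^{(1)}$ has $e_{\rm S}\ge\varphi(c\sqrt{np}/M^2)$. $\bullet$

In particular, if $p/M^{4r}\to\infty$, some event determined by $\hat S_1,\dots,\hat S_M$ has probability tending to one under $\hat P$ and to zero under $\hat Q_{\bar\Sigma}$. Transforms that keep essentially all the data break down sooner.

**Proposition 1.** For $p\ge4$ and the series $x^{(1)}$, the following hold with an absolute constant $c>0$.

(i) If $2KM\ge n-2$ and $K\ge\max\{M,6\}$, every transform has $e_{\rm vec}\ge\varphi(c\sqrt{np}/M)$ and $e_{\rm W}\ge\varphi(cp/M^2)$.

(ii) If $2KM\ge n/2$ and $K\ge2$, the DFT has $e_{\rm W}\ge\varphi(cp/M^{3/2})$. $\bullet$

## IV. Transforms That Attain the Bounds

We need a taper whose periodized autocorrelation is independent of position up to order $2r$ in the lag, and whose support is only slightly longer than $r$ periods.

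**Lemma 2.** Let $r\ge1$. For every sufficiently small $\delta>0$ there are a real function $w$ vanishing outside $[0,r+\delta]$, an even function $g$ with $|g|\le1$, and a constant $C$ such that, for all real $s$ and $t$,

$$\Big|\sum_{\nu\in\mathbb Z}w(t+\nu)\,w(t+s+\nu)-g(s)\Big|\le C|s|^{2r},\qquad |g(s)-1|\le Cs^2.\quad\bullet\tag{8}$$

Suppose $2KM\le\eta_1n$ with $\eta_1<1/r$. Fix $\delta$ as in Lemma 2 with $(r+3\delta)\eta_1\le1$. Put

$$N=2M,\qquad n_0=\lfloor(r+3\delta)N\rfloor,\qquad \tilde f_{\pm k}=\pm\frac{k-1/2}{N}\quad(1\le k\le M).$$

The record contains $K$ disjoint segments of length $n_0$. Block $k$ takes one row from each segment:

$$u_{k,i}(t)=N^{-1/2}\,w\Big(\frac{t-in_0}N\Big)\,e^{-j2\pi\tilde f_k(t-in_0)},\qquad i=0,\dots,K-1.\tag{9}$$

These rows attain the bounds on $e_{\rm vec}$ and $e_{\rm S}$. The error $e_{\rm W}$ is governed by fourth powers of the correlations between blocks, so it is smallest when those correlations are spread evenly over all pairs of blocks. We arrange this by placing small random weights in the unused part of each segment.

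**Theorem 2 (Upper bounds).** Let $r\ge1$ and $\eta_1<1/r$. There are $C$ and $M_0$, depending only on $r,\eta_1,\mu,\beta$, such that the following hold whenever $M\ge M_0$, $K\ge1$ and $2KM\le\eta_1n$.

(a) The rows (9) form a transform. For every series satisfying (A1) and (A2), it has

$$e_{\rm vec}\le\frac{C\sqrt{np}}{M^{2r}},\qquad e_{\rm S}\le\frac{C\sqrt{np}}{M^2}.$$

(b) For each integer $L$ with $1\le L\le M^{1/9}$, there is a transform such that, for every $p$ and every series satisfying (A1) and (A2),

$$e_{\rm W}\le C\Big(L^{4r+4}\frac{p}{M^{4r}}+\sqrt{np}\sum_{|\tau|>L}\|R(\tau)\|\Big).\quad\bullet$$

Together, the two theorems give the minimax rates.

**Corollary 1.** Fix integers $L\ge r\ge1$ and constants $0<\beta\le\frac12$, $\mu\ge1+(r+1)^{2r}$ and $\frac1{r+1}<\eta_0\le\eta_1<\frac1r$. Let $\mathcal C$ be the class of $p$-dimensional series of memory $L$ satisfying (A1) and (A2). For $p\ge4$, large $M$, and all $K,n$ with $\eta_0\le2KM/n\le\eta_1$,

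$$\inf_U\sup_{\mathcal C}e_{\rm W}\asymp\min\Big\{1,\frac p{M^{4r}}\Big\},\qquad \inf_U\sup_{\mathcal C}e_{\rm vec}\asymp\min\Big\{1,\frac{\sqrt{np}}{M^{2r}}\Big\},$$

$$\inf_{U,\tilde f}\,\sup_{\mathcal C}e_{\rm S}\asymp\min\Big\{1,\frac{\sqrt{np}}{M^2}\Big\}.$$

The last two statements also hold without the restriction on memory. $\bullet$

Indeed, $x^{(1)},\dots,x^{(r)}$ belong to $\mathcal C$, and the tail sum in Theorem 2(b) vanishes on $\mathcal C$.

*Remark 1.* Suppose $\|R(\tau)\|$ decays geometrically, uniformly in $p$, as it does for uniformly stable vector autoregressions. Take $L$ to be a large multiple of $\ln(np)$. If $L\le M^{1/9}$, Theorem 2(b) gives $e_{\rm W}\le Cp\ln^{4r+4}(np)/M^{4r}$. This matches Theorem 1 up to the logarithmic factor. $\square$

## V. Consequences for Graphical Model Learning

Let $p\asymp n^\theta$ and $K\asymp n^\gamma$ with $\gamma<1$. Suppose the graph has $O(p)$ edges and $\eta$ is bounded away from zero, so that $M\asymp n^{1-\gamma}$. In its most favorable case, [1, Remark 2] requires $\gamma>(1+\theta)/2$ for consistency, which allows every $\theta<1$. The table shows the part of that range in which the worst-case error of the model can also tend to zero.

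| Transform | Error | Necessary for error $\to0$ | Resulting range |
|---|---|---|---|
| Any, with fixed $\eta<1$ | $e_{\rm S}$ | $1+\theta<4(1-\gamma)$ | $\theta<1/3$ |
| DFT of [1] | $e_{\rm W}$ | $\theta<\frac32(1-\gamma)$ | $\theta<3/7$ |
| Any, with $2KM\ge n-2$ | $e_{\rm W}$ | $\theta<2(1-\gamma)$ | $\theta<1/2$ |
| Any, with fixed $\eta\in(\frac1{r+1},\frac1r)$ | $e_{\rm W}$ | $\theta<4r(1-\gamma)$ | $\theta<\frac{2r}{2r+1}$ |

On the class $\mathcal C$, the conditions in the first and last rows are also sufficient for a suitable transform. The Wishart model therefore covers $\theta$ close to one only if the fraction of data kept is close to zero.

*Remark 2.* These bounds concern the probability model. They do not show that the estimator of [1] is inconsistent where the model fails. Also, $\bar\Sigma_k$ is a weighted average of $S(f)$. Its inverse keeps the zeros between connected components of the CIG, but need not keep those within a component. One use of Theorem 2(b) is thus in testing independence between groups of components. Any such test based on $\hat S_1,\dots,\hat S_M$ that has level $\alpha$ under the Wishart model has true level at most $\alpha+e_{\rm W}$. $\square$

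## VI. Conclusions

We determined how accurate the block model of [1] can be made by an orthonormal transform, for well-conditioned series of fixed memory at least $r$ and a kept fraction strictly between $1/(r+1)$ and $1/r$. The spectral estimates can be made asymptotically independent Wishart matrices exactly when $p=o(M^{4r})$. We did not determine the exact rates at the thresholds $\eta=1/r$, and Proposition 1 gives only lower bounds. Nonorthonormal and data-dependent transforms are not covered, and the constants were not optimized.

## Appendix A: Proof of Lemma 1

Write $z=e^{j2\pi f}$ and $\hat u_m(z)=\sum_tu_m(t)z^t$. Define probability measures on the unit circle by

$$d\pi_k=\frac1K\sum_{m\in B_k}|\hat u_m(z)|^2\,df .$$

By Bessel's inequality their densities are at most $n/K$. By Parseval's identity,

$$[Z_\tau]_{mm'}=\int_0^1z^{-\tau}\hat u_m\hat u_{m'}^*\,df,\qquad d_k(\tau)=\int z^{-\tau}d\pi_k .$$

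Let $\phi$ be a polynomial of degree at most $r$, and let $\|\phi\|_1$ be the sum of the moduli of its coefficients. We claim that

$$\int|\phi|^2d\pi_k\ge\frac12\Big(\frac K{2rn}\Big)^{2r}\|\phi\|_1^2 .\tag{10}$$

Factor $\phi(z)=a\prod_i(z-\zeta_i)$, so that $\|\phi\|_1\le|a|\prod_i(1+|\zeta_i|)$. For $|z|=1$ and $\zeta\ne0$,

$$|z-\zeta|\ge\tfrac12(1+|\zeta|)\,\big|z-\zeta/|\zeta|\big|,$$

as one checks by squaring. Remove from the circle the points within distance $K/(rn)$ of some $\zeta_i/|\zeta_i|$ with $\zeta_i\neq0$. They form at most $r$ arcs, each of $df$-measure at most $K/(2rn)$, so their total $\pi_k$-measure is at most $\frac12$. Elsewhere $|\phi(z)|\ge(K/(2rn))^r\|\phi\|_1$. This proves (10).

Let $\phi_{k,0},\dots,\phi_{k,r}$ be orthonormal polynomials of degree at most $r$ in $L^2(\pi_k)$. By (10), their coefficients have modulus at most $\Lambda=\sqrt2(2rn/K)^r$. Let $G$ be the Gram matrix in $L^2(df)$ of the $2(r+1)KM$ functions

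$$\phi_{k,a}\hat u_m,\qquad m\in B_k,\quad 0\le a\le r .$$

They are polynomials of degree less than $n+r$, so $G$ has rank at most $n+r$. Counting its zero eigenvalues gives

$$\|G-I\|_F^2\ge2(r+1)KM-n-r.\tag{11}$$

Let $\Phi_{a,i}$ be the diagonal matrix whose entries on block $k$ equal the coefficient of $z^i$ in $\phi_{k,a}$. The submatrix of $G$ with degree indices $(a,b)$ is

$$\sum_{i,i'=0}^r\Phi_{a,i}\,Z_{i'-i}\,\Phi_{b,i'}^H .$$

If each $Z_\tau$ is replaced by $D_\tau$, orthonormality of the $\phi_{k,a}$ turns $G$ into $I$. Since $E_0=0$ and $E_{-\tau}=E_\tau^H$, it follows that

$$\|G-I\|_F\le(r+1)^3\Lambda^2\max_{1\le\tau\le r}\|E_\tau\|_F .$$

Comparison with (11) proves the lemma. $\blacksquare$

For later use, apply (10) with $r=1$ to $\phi(z)=1-d_k(1)z$. This gives

$$1-|d_k(1)|^2\ge\tfrac18(K/n)^2.\tag{12}$$

## Appendix B: Proofs of Theorem 1 and Proposition 1

The first inequality below is known [18]. We include its short proof.

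**Lemma 3.** Let a real statistic $T$ have means $m_P\ne m_Q$ and standard deviations $\sigma_P,\sigma_Q$ under $P,Q$. Then

$$h(P,Q)^{-2}-1\le\frac{(\sigma_P+\sigma_Q)^2}{(m_P-m_Q)^2}.$$

If the right side is at most $C(x^{-1}+x^{-2})$, then $h(P,Q)\ge\varphi(cx)$. $\bullet$

*Proof.* With $u=\sqrt{dP}$ and $v=\sqrt{dQ}$,

$$\rho\,(m_Q-m_P)=\langle(T-m_P)u,\,v-\rho u\rangle-\langle u-\rho v,\,(T-m_Q)v\rangle .$$

Both $v-\rho u$ and $u-\rho v$ have norm $h$. The Cauchy–Schwarz inequality gives $\rho|m_P-m_Q|\le(\sigma_P+\sigma_Q)h$, which is the first claim. The second follows from $\varphi(x)^{-2}-1=2x^{-1}+x^{-2}$. $\blacksquare$

**Lemma 4.** Let $p\ge4$ and $v^2=\sum_{k,\ell}\|E_\tau^{(k\ell)}\|_F^4$. For the series $x^{(\tau)}$ and an absolute constant $c>0$,

$$e_{\rm vec}\ge\varphi\big(c\sqrt p\,\|E_\tau\|_F\big),\qquad e_{\rm W}\ge\varphi(cpv/K)\ge\varphi\big(cp\|E_\tau\|_F^2/n\big).\quad\bullet$$

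*Proof.* Drop the subscript $\tau$ and assume $E\ne0$. Let $\alpha_i=Ua_i$ and $\beta_i=Ub_i$ be the transforms of the components in (7). Under both $P$ and $Q_{\bar\Sigma}$, the pairs $(\alpha_i,\beta_i)$ are i.i.d. with covariance at most $\frac32I$. The matrix $\mathbb E\,\alpha_i\beta_i^H$ equals $Z/2$ under $P$ and $D/2$ under $Q_{\bar\Sigma}$.

Put $X_i=\alpha_i\beta_i^H-D/2$. Its mean $\bar X$ is $E/2$ under $P$ and $0$ under $Q_{\bar\Sigma}$. By (6), under either law and for every matrix $A$,

$$\operatorname{Var}\operatorname{tr}(A^HX_i)\le C\|A\|_F^2.\tag{13}$$

The statistic $\sum_i\operatorname{Re}\operatorname{tr}(E^HX_i)$ has means differing by $q\|E\|_F^2/2$ and variances at most $Cq\|E\|_F^2$. Lemma 3 gives the bound on $e_{\rm vec}$.

For $e_{\rm W}$, put $c_{k\ell}=\|E^{(k\ell)}\|_F^2$ and define

$$\langle A,A'\rangle=\sum_{k,\ell}c_{k\ell}\operatorname{Re}\operatorname{tr}\big((A^{(k\ell)})^HA'^{(k\ell)}\big),\qquad T=\sum_{i\ne i'}\langle X_i,X_{i'}\rangle .$$

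Let $\alpha_{i,k},\beta_{i,k}\in\mathbb C^K$ denote the $k$th blocks of $\alpha_i,\beta_i$. Expanding $T$ gives constants, multiples of $\alpha_{i,k}^H\beta_{i,k}$, multiples of $(\alpha_{i,k}^H\alpha_{i',k})(\beta_{i',\ell}^H\beta_{i,\ell})$, and their conjugates. Each inner product here is $K$ times an entry of some $\hat S_k$. So $T$ is a function of $\hat S_1,\dots,\hat S_M$.

With $X_i^\circ=X_i-\bar X$, we have

$$T=q(q-1)\langle\bar X,\bar X\rangle+2(q-1)\sum_i\langle\bar X,X_i^\circ\rangle+2\sum_{i<i'}\langle X_i^\circ,X_{i'}^\circ\rangle ,$$

and the random summands are centered and uncorrelated. The two means of $T$ therefore differ by $q(q-1)v^2/4$. By (13),

$$\operatorname{Var}\langle\bar X,X_i^\circ\rangle\le C\sum_{k,\ell} c_{k\ell}^3\le Cv^3 .$$

Apply (13) conditionally on $X_{i'}^\circ$, and then to each entry of $X_{i'}^\circ$. This gives

$$\mathbb E\langle X_i^\circ,X_{i'}^\circ\rangle^2\le C\sum_{k,\ell} c_{k\ell}^2\,\mathbb E\|X_{i'}^{\circ(k\ell)}\|_F^2\le CK^2v^2 .$$

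Hence $\operatorname{Var}T\le C(q^3v^3+q^2K^2v^2)$ under both laws. As $q\ge2$, the ratio in Lemma 3 is at most

$$C\Big(\frac1{pv}+\frac{K^2}{p^2v^2}\Big)\le C(x^{-1}+x^{-2}),\qquad x=pv/K .$$

Finally, the Cauchy–Schwarz inequality gives $v\ge\|E\|_F^2/(2M)$, and $2KM\le n$. $\blacksquare$

**Lemma 5.** Consider $x^{(\tau)}$ and any positive definite $\Sigma$. Let $\lambda_{ki}$ be the eigenvalues of $\bar\Sigma_k^{-1/2}\Sigma_k\bar\Sigma_k^{-1/2}$, and put

$$t_{ki}=\frac{\lambda_{ki}-1}{\lambda_{ki}+1},\qquad \Delta=K\sum_{k=1}^M\sum_{i=1}^pt_{ki}^2 .$$

Then, with absolute constants, $h(\hat P,\hat Q_\Sigma)\ge\varphi(c\sqrt\Delta)$ and $h(Q_\Sigma,Q_{\bar\Sigma})\le C\,h(\hat P,\hat Q_\Sigma)$. $\bullet$

*Proof.* Let $v_{ki}$ be corresponding orthonormal eigenvectors, and set

$$T=K\sum_{k,i}\frac{t_{ki}}{1+\lambda_{ki}}\;v_{ki}^H\bar\Sigma_k^{-1/2}\hat S_k\bar\Sigma_k^{-1/2}v_{ki}.$$

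Its means under $Q_\Sigma$ and $P$ differ by $\Delta$. Its variance under $Q_\Sigma$ is $K\sum t_{ki}^2\lambda_{ki}^2/(1+\lambda_{ki})^2\le\Delta$. Its variance under $P$ is at most $C\Delta$ by (6). Lemma 3 gives the first claim. By (5), $h(Q_\Sigma,Q_{\bar\Sigma})\le\min\{1,\sqrt{2\Delta}\}$, which gives the second. $\blacksquare$

*Proof of Theorem 1.* We have $K/n\ge\eta_0/(2M)$. For large $M$, we also have

$$2(r+1)KM-n-r\ge\big((r+1)\eta_0-1\big)n-r\ge cn .$$

Lemma 1 gives a lag $\tau\le r$ with $\|E_\tau\|_F^2\ge cnM^{-4r}$, and Lemma 4 gives the two bounds in (a). By Lemma 5 and the triangle inequality, $e_{\rm W}\le Ch(\hat P,\hat Q_\Sigma)$ and $e_{\rm vec}\le Ch(P,Q_\Sigma)$ for every $\Sigma$. This completes (a).

For (b), the $(a_i,b_i)$ entries of $S(\tilde f_k)$ and $\bar\Sigma_k$ are $\frac12e^{-j2\pi\tilde f_k}$ and $\frac12d_k(1)$. By (12), they differ by at least $cM^{-2}$. Both matrices have eigenvalues in $[\frac12,\frac32]$. So, taking $\Sigma_k=S(\tilde f_k)$,

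$$\Delta\ge cK\sum_{k=1}^M\|S(\tilde f_k)-\bar\Sigma_k\|_F^2\ge cnpM^{-4}.$$

Lemma 5 now gives (b). $\blacksquare$

*Proof of Proposition 1.* Write $Z,D,E$ for the matrices at lag one.

(i) The matrix $A=I-ZZ^H$ is the Gram matrix of the components of the functions $z^{-1}\hat u_m$ orthogonal to all the $\hat u_{m'}$. Its rank is at most $n+1-2KM\le3$.

Let $A_0=I-DD^H\succeq0$. Since $K/n\ge1/(3M)$, (12) gives $\operatorname{tr}A_0\ge K/(36M)$. Moreover,

$$\operatorname{tr}A=\operatorname{tr}A_0-\|E\|_F^2,\qquad \|A-A_0\|_F\le2\|E\|_F,\qquad \|A_0\|\le K^{-1}\operatorname{tr}A_0 .$$

Taking traces over the range of $A$ gives $\operatorname{tr}A\le3\|A_0\|+2\sqrt3\|E\|_F$. As $K\ge6$, we obtain

$$\|E\|_F^2+2\sqrt3\,\|E\|_F\ge\tfrac12\operatorname{tr}A_0\ge\frac K{72M}.$$

Because $K\ge M$, this implies $\|E\|_F^2\ge cK/M\ge cn/M^2$. Now apply Lemma 4.

(ii) For the DFT, $Z_{mm}=(1-1/n)e^{-j2\pi m/n}$. Therefore

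$$\|E^{(kk)}\|_F^2\ge\frac1{2K}\sum_{m,m'\in B_k}|Z_{mm}-Z_{m'm'}|^2\ge\frac{cK(K^2-1)}{n^2}\ge\frac{cK}{M^2}.$$

Thus $v/K\ge cM^{-3/2}$ in Lemma 4. $\blacksquare$

## Appendix C: Proof of Lemma 2

The taper will be one coordinate of a rotating frame in $\mathbb R^{r+1}$. We first arrange that the frame returns after one period as a signed cyclic shift.

*Step 1: the rotation over one period.* Let $b_0,\dots,b_r$ be the standard basis. For $1\le i\le r$, put

$$G_i(\vartheta_i)=\exp\big(\vartheta_i(b_ib_{i-1}^\top-b_{i-1}b_i^\top)\big),$$

and let $B=b_1b_0^\top-b_0b_1^\top$. Let $\vartheta^0=(\pi/2,\dots,\pi/2)$.

The product $G_2\cdots G_r$ always fixes $b_0$. At $\vartheta^0$ it maps $b_1\mapsto b_2\mapsto\dots\mapsto b_r\mapsto(-1)^{r-1}b_1$, so $-1$ is not an eigenvalue. Its principal logarithm $A=A(\vartheta)$ is therefore smooth near $\vartheta^0$, real and antisymmetric, and $Ab_0=0$. For $r=1$ the product is empty and $A=0$. Define

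$$O(\vartheta,\delta)=e^{\delta A+\vartheta_1B}\,e^{(1-\delta)A},\qquad m_i(\vartheta,\delta)=b_0^\top O^ib_0\quad(1\le i\le r).$$

At $\delta=0$ we have $O=G_1\cdots G_r$. At $(\vartheta^0,0)$ this maps $b_i$ to $b_{i+1}$ for $i<r$, so every $m_i$ vanishes.

Now vary only $\vartheta_i$. Then $Ob_\ell=b_{\ell+1}$ for $\ell<i-1$, and

$$Ob_{i-1}=(-1)^{i-1}\cos\vartheta_i\;b_0+\sin\vartheta_i\;b_i .$$

Hence $m_\ell=0$ for $\ell<i$ and $m_i=(-1)^{i-1}\cos\vartheta_i$. The Jacobian of $(m_1,\dots,m_r)$ in $\vartheta$ at $(\vartheta^0,0)$ is thus triangular with diagonal entries $\pm1$.

By the implicit function theorem, for every small $\delta\in(0,\frac12]$ there is a $\vartheta$ at which all the $m_i$ vanish. Fix these values. Since $O$ is orthogonal, any $r+1$ consecutive vectors $O^\nu b_0$ form an orthonormal basis. In particular, $O^{r+1}b_0=\pm b_0$.

*Step 2: the taper.* Let $\kappa$ have period one and equal $\vartheta_1/\delta$ on $[0,\delta)$ and $0$ on $[\delta,1)$. Let $F$ solve

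$$F'(t)=F(t)\big(A+\kappa(t)B\big),\qquad F(0)=I .$$

Then $F(t)$ is orthogonal and $F(t+1)=OF(t)$. Choose a unit vector $v$ orthogonal to $b_0$ and to $A^ib_1$ for $0\le i\le r-2$. This is possible because there are only $r$ conditions. Define

$$w(t)=b_0^\top F(t)v\ \text{ on }[0,r+\delta],\qquad w(t)=0\ \text{ elsewhere},\qquad g(s)=v^\top e^{sA}v .$$

Since $A$ is antisymmetric, $g$ is even, $|g|\le1$ and $|g(s)-1|\le Cs^2$.

On $[\delta-1,0]$ and on $[r+\delta,r+1]$ we have $F(t)b_0=\pm b_0$, and hence $b_0^\top F(t)v=0$. So the formula $w(t)=b_0^\top F(t)v$ holds on all of $[\delta-1,r+1]$.

For $t\in[\delta-1,1]$, it follows that $w(t+\nu)=(O^{-\nu}b_0)^\top F(t)v$ when $0\le\nu\le r$, and that $w(t+\nu)=0$ for all other integers $\nu$. By Parseval's identity,

$$\sum_\nu w(t+\nu)\,w(t'+\nu)=v^\top F(t)^\top F(t')\,v,\qquad t,t'\in[\delta-1,1].\tag{14}$$

Any pair with $|t-t'|\le\frac12$ can be moved into this interval by a common integer shift, which leaves the sum unchanged.

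*Step 3: the error.* For $0\le s\le\frac12$, expand $F(t)^\top F(t+s)$ in iterated integrals of products of the matrices $A+\kappa(\cdot)B$. The products containing only $A$ sum to $e^{sA}$.

Consider a product that contains $B$, placed between $v^\top$ and $v$. We have $b_0^\top A^iv=0$ for all $i\ge0$, so a product with exactly one factor $B$ contributes zero. We also have $BA^iv=0$ and $v^\top A^iB=0$ for $i\le r-2$. A nonzero contribution therefore needs at least two factors $B$, and at least $r-1$ factors $A$ at each end. It has at least $2r$ factors in all.

The terms with $m$ factors have total size at most $(Cs)^m/m!$. With (14) and the symmetry in $t,t'$, this proves (8) for $|s|\le\frac12$. For $|s|>\frac12$, the sum in (8) has modulus at most one, by the case $s=0$ and the Cauchy–Schwarz inequality. So (8) holds for all $s$. $\blacksquare$

## Appendix D: Proof of Theorem 2

We first prove two lemmas on random unitary matrices. Let $V_1,\dots,V_M$ be independent Haar unitary $K\times K$ matrices, and put $V_{-k}=V_k^*$. Write

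$$\|X\|_{\rm se}=\inf\{t>0:\mathbb Ee^{|X|/t}\le2\}$$

for the subexponential norm. We use two published results.

- **Concentration [19].** If a real function $f(V_1,\dots,V_M)$ is $\Lambda$-Lipschitz for the Euclidean norm on all the entries, then $\Pr(|f-\mathbb Ef|>t)\le2e^{-cKt^2/\Lambda^2}$, with $c$ absolute.
- **Hanson–Wright inequality [20].** Let $\xi$ be a centered real random vector. Suppose $\Pr(|f(\xi)-\mathbb Ef(\xi)|>t)\le2e^{-t^2/\sigma^2}$ for all $t>0$ and all convex 1-Lipschitz $f$. Then $\|\xi^\top A\xi-\mathbb E\,\xi^\top A\xi\|_{\rm se}\le C\sigma^2\|A\|_F$, with $C$ absolute.

**Lemma 6.** Regard $V_{\pm1},\dots,V_{\pm M}$ as $2M$ distinct letters. Let $\omega$ be a nonempty reduced word of length at most $m$ in these letters and their inverses. Then $\|\operatorname{tr}\omega\|_{\rm se}\le C^m$, with $C$ absolute. $\bullet$

*Proof.* Let $s_m$ be the larger of $1$ and the supremum of these norms over such words, and put $s_0=1$. The function $\operatorname{tr}\omega$ is $m\sqrt K$-Lipschitz, so $\|\operatorname{tr}\omega-\mathbb E\operatorname{tr}\omega\|_{\rm se}\le Cm$. It remains to bound the mean.

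After conjugating $\omega$ by another word and possibly inverting it, we may assume that it is cyclically reduced and begins with a letter $V=V_k$. For anti-Hermitian $X$, replacing $V$ by $e^{tX}V$ preserves its law. Differentiate $\mathbb E\operatorname{tr}(Y\omega)$ at $t=0$, for a fixed matrix $Y$. The letters $V$, $V^{-1}$, $V^*$ and $(V^*)^{-1}$ have derivatives

$$XV,\qquad -V^{-1}X,\qquad -X^\top V^*,\qquad (V^*)^{-1}X^\top .$$

The resulting identity is complex-linear in $X$, so it holds for all $X$. Take $X=e_ae_b^\top$ and $Y=e_be_a^\top$, and sum over $a,b$. The following contributions then add up to zero.

- The first letter contributes $K\,\mathbb E\operatorname{tr}\omega$.
- Each other occurrence of $V^{\pm1}$ contributes $\pm\mathbb E\{\operatorname{tr}\omega_1\operatorname{tr}\omega_2\}$, where $\omega=\omega_1\omega_2$. Both factors are reduced, and both are nonempty because $\omega$ is cyclically reduced. One has length at most $m/2$, and the other has trace at most $K$ in modulus. So this term is at most $Ks_{\lfloor m/2\rfloor}$ in modulus.
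- Each occurrence of $(V^*)^{\pm1}$ contributes $\pm\mathbb E\operatorname{tr}(\omega_1\omega_2^\top)$, which is at most $K$ in modulus.

Thus $|\mathbb E\operatorname{tr}\omega|\le m\,s_{\lfloor m/2\rfloor}$, and so $s_m\le Cm\,s_{\lfloor m/2\rfloor}$. Iterating gives $s_m\le(Cm)^{1+\log_2m}$, which is at most exponential in $m$. $\blacksquare$

**Lemma 7.** Let $y_1,\dots,y_M\in\mathbb C^p$ have centered, jointly Gaussian real and imaginary parts, with $\mathbb E\,y_ky_k^H=I$. Put $y_{-k}=y_k^*$ and $N=2M$. Suppose that

$$\sum_{k\ne\ell}\|\mathbb E\,y_ky_\ell^H\|^4\le\epsilon^4,\qquad N^3\epsilon^2\le c_0,$$

where $k,\ell$ run over $\pm1,\dots,\pm M$ and $c_0$ is a small absolute constant. Form $\hat S_1,\dots,\hat S_M$ from $K$ independent copies of these vectors. Then $h(\hat P,\hat Q_I)\le Cp\epsilon^2$ for every $K$, with $C$ absolute. $\bullet$

*Proof.* We may assume that $p\epsilon^2$ is below a small absolute constant. Let $I+H$ be the covariance of the stacked vector $(y_k)$. Its $p\times p$ blocks satisfy $H_{kk}=0$. The symmetric matrix $a$ with entries $a_{k\ell}=\|H_{k\ell}\|$ has $\|a\|_F^2\le N\epsilon^2$. In particular, $\|H\|\le\|a\|<1$.

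Mix the $K$ copies of $y_k$ by the matrix $V_k$. This leaves every $\hat S_k$ unchanged. Let $\tilde P$ be the law of the mixed vectors, averaged over the $V_k$. Then

$$h(\hat P,\hat Q_I)^2\le h(\tilde P,Q_I)^2\le\chi^2(\tilde P\,\|\,Q_I).$$

Let $A,A'$ be real symmetric with norm less than one. By a Gaussian integral, the likelihood ratios of $\mathcal N(0,I+A)$ and $\mathcal N(0,I+A')$ have inner product $\det(I-AA')^{-1/2}$ in $L^2(\mathcal N(0,I))$. Put $\mathcal H=H\otimes I_K$ and $\mathcal V=\bigoplus_k(I_p\otimes V_k)$. By Haar invariance,

$$1+\chi^2(\tilde P\,\|\,Q_I)=\mathbb E\det(I-\mathcal H\mathcal V\mathcal H\mathcal V^H)^{-1/2}=\mathbb Ee^\psi,\qquad \psi=\sum_{m\ge1}\frac{\psi_m}{2m},$$

where

$$\psi_m=\sum_{k_1,\dots,k_{2m}}\operatorname{tr}\big(H_{k_1k_2}H_{k_2k_3}\cdots H_{k_{2m}k_1}\big)\,\operatorname{tr}\big(V_{k_2}V_{k_3}^{-1}\cdots V_{k_{2m}}V_{k_1}^{-1}\big).$$

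Only sequences whose cyclically adjacent indices differ contribute, so all the words that occur are reduced. By Lemma 6,

$$\|\psi_m\|_{\rm se}\le p\,C^{2m}\operatorname{tr}(a^{2m})\le p\,(C^2N\epsilon^2)^m.\tag{15}$$

We need better estimates for the first two terms. Both use the invariance in law of each $V_k$, $k>0$, under multiplication by a scalar of modulus one.

For $m=1$, we have $\psi_1=\sum_{k\ne\ell}\|H_{k\ell}\|_F^2\operatorname{tr}(V_\ell V_k^H)$, and this invariance gives $\mathbb E\psi_1=0$. As a quadratic form in the real and imaginary parts of the entries of the $V_k$, it has a matrix of Frobenius norm at most

$$2K\Big(\sum_{k,\ell}\|H_{k\ell}\|_F^4\Big)^{1/2}\le2Kp\epsilon^2 .$$

The two cited results, with $\sigma^2=C/K$, give $\|\psi_1\|_{\rm se}\le Cp\epsilon^2$.

For $m=2$, a term has nonzero mean only if $k_2,-k_3,k_4,-k_1$ split into pairs of opposite indices. As adjacent indices differ, this forces $k_4=-k_2$ and $k_3=-k_1$. By Lemma 6 and Hölder's inequality,

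$$|\mathbb E\psi_2|\le Cp\sum_{k,\ell}a_{k\ell}\,a_{\ell,-k}\,a_{-k,-\ell}\,a_{-\ell,k}\le Cp\epsilon^4 .$$

Combining these estimates with (15) and $N^3\epsilon^2\le c_0$, we obtain

$$\|\psi\|_{\rm se}\le Cp(\epsilon^2+N^2\epsilon^4)\le Cp\epsilon^2,\qquad |\mathbb E\psi|\le Cp(\epsilon^4+N^3\epsilon^6)\le Cp\epsilon^4 .$$

Since $p\epsilon^2$ is small,

$$\mathbb Ee^\psi-1\le\mathbb E\psi+\mathbb E\{\psi^2e^{|\psi|}\}\le Cp^2\epsilon^4 .\qquad\blacksquare$$

*Proof of Theorem 2(a).* Let $e_0,\dots,e_{N-1}$ be the standard basis of $\mathbb R^N$. Define $J$ by $Je_i=e_{i+1}$ for $i<N-1$ and $Je_{N-1}=-e_0$. Let $\mathsf F$ be the unitary matrix with entries $N^{-1/2}e^{-j2\pi\tilde f_ki}$, and let $\Omega=\operatorname{diag}(e^{-j2\pi\tilde f_k})$. Then $\mathsf FJ=\Omega\mathsf F$.

On one segment, the rows (9) form the matrix $\mathsf FT$, where $T$ is real with columns $T(t)=w(t/N)J^te_0$. Write $Z_\tau(T)=\sum_tT(t+\tau)T(t)^\top$. The matrix $J^{-\tau}Z_\tau(T)$ is diagonal, with $i$th entry

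$$\sum_\nu w\Big(\frac iN+\nu\Big)\,w\Big(\frac{i+\tau}N+\nu\Big).$$

Lemma 2 therefore gives

$$Z_\tau(T)=g(\tau/N)J^\tau+C_\tau,\qquad \|C_\tau\|\le C|\tau/N|^{2r},\qquad C_{-\tau}=C_\tau^\top.\tag{16}$$

At $\tau=0$ this shows that the rows are orthonormal.

For large $N$, the supports in different segments are more than $\delta N$ apart. So for $|\tau|\le\delta N$, the lag matrices of the full transform satisfy

$$\|Z_\tau-g(\tau/N)\,\Omega^\tau\otimes I_K\|\le C|\tau/N|^{2r}.\tag{17}$$

The left side is always at most $2$, so (17) holds for all $\tau$ with a larger $C$. By the projection property of $D_\tau$, we get $\|E_\tau\|_F\le C\sqrt n\,|\tau/N|^{2r}$. Then (4) and (A1) give $\|\Gamma-\bar\Gamma\|_F\le C\sqrt{np}\,N^{-2r}$, and (5) and (A2) give the bound on $e_{\rm vec}$.

By (8) and (17), we also have $\|Z_\tau-\Omega^\tau\otimes I_K\|\le C(\tau/N)^2$, the case $|\tau|>N$ being trivial. The covariance of $y$ under $Q_S$ is $\sum_\tau\Omega^\tau\otimes I_K\otimes R(\tau)$. The same argument gives $e_{\rm S}\le h(P,Q_S)\le C\sqrt{np}\,N^{-2}$. $\blacksquare$

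*Proof of Theorem 2(b).* In this proof the constants do not depend on $L$. Put $\epsilon=L^{2r+2}N^{-2r}$. Since $L\le M^{1/9}$, we have $N^3\epsilon^2\le N^{-1/9}$, which is small for large $M$.

For $N\times N$ matrices, define $|X|_4=(\sum_{k,\ell}|X_{k\ell}|^4)^{1/4}$. From $|X|_4\le\|X\|_F\le\sqrt N|X|_4$ we get

$$|XX'|_4\le N\,|X|_4\,|X'|_4 .\tag{18}$$

*Step 1: the random correction.* Put $n_1=\lfloor\delta N\rfloor$, which exceeds $2L$ for large $M$. Put $\sigma=2\sum_{|\tau|\le L}\|C_\tau\|$, so that $\sigma\le C\epsilon/L$ by (16). Let $\xi(t)\in\mathbb R^N$ be a centered stationary Gaussian sequence with

$$\mathbb E\,\xi(t+\tau)\xi(t)^\top=\frac{\sigma\mathbf 1_{\{\tau=0\}}I-C_\tau}{n_1-|\tau|}\qquad(|\tau|\le L),$$

and zero covariance at larger lags. It exists because, by the choice of $\sigma$, the corresponding spectral density lies between $0$ and $(2\sigma/n_1)I$.

Form $T'$ by following the support of $T$ with $L$ zero columns, then $\xi(0),\dots,\xi(n_1-1)$, then $L$ more zero columns. For large $M$ this fits in a segment of length $n_0$. The mean contribution of $\xi$ to the lag matrix cancels $C_\tau$. Hence, for $|\tau|\le L$,

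$$\mathsf FZ_\tau(T')\mathsf F^H=g(\tau/N)\,\Omega^\tau+\sigma\mathbf 1_{\{\tau=0\}}I+X_\tau,\qquad \mathbb EX_\tau=0.\tag{19}$$

Each entry of $X_\tau$ is a centered quadratic form in $(\xi(0),\dots,\xi(n_1-1))$, with a matrix of Frobenius norm at most $\sqrt{n_1}$. By (6), its fourth moment is at most $C\sigma^4/n_1^2$. Therefore

$$\mathbb E\sum_{|\tau|\le L}|X_\tau|_4^4\le CLN^2\sigma^4/n_1^2\le C\epsilon^4 .$$

Fix a realization with $|X_\tau|_4\le C\epsilon$ for all $|\tau|\le L$. This choice does not involve the series or $p$.

*Step 2: orthonormalization.* On every segment use the same matrix $\mathsf F(T'T'^\top)^{-1/2}T'$. Its rows are orthonormal, and they come in conjugate pairs because $T'$ is real. Since $N\epsilon$ is small, (18) and the binomial series show that the inverse square root exists and that

$$\mathsf F(T'T'^\top)^{-1/2}\mathsf F^H=\big((1+\sigma)I+X_0\big)^{-1/2}=(1+\sigma)^{-1/2}I+X',\qquad |X'|_4\le C\epsilon .$$

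Multiply (19) on both sides by this matrix. Multiplication by a bounded diagonal matrix increases $|\cdot|_4$ by at most a constant factor, and products of error terms are controlled by (18). So for $|\tau|\le L$, the off-diagonal part of the new single-segment lag matrix has $|\cdot|_4$ norm at most $C\epsilon$.

*Step 3: series of memory $L$.* For such a series, the zero columns make the outputs of the $K$ segments independent, and stationarity makes them identically distributed. Let $y_k$ denote the outputs of one segment. By (4), Step 2 and Minkowski's inequality,

$$\Big(\sum_{k\ne\ell}\|\mathbb E\,y_ky_\ell^H\|^4\Big)^{1/4}\le C\epsilon\sum_\tau\|R(\tau)\|\le C\mu\epsilon .$$

Also, $\mathbb E\,y_ky_k^H=\bar\Sigma_k\succeq\beta I$. Applying Lemma 7 to the vectors $\bar\Sigma_k^{-1/2}y_k$ gives

$$e_{\rm W}\le Cp\epsilon^2\le CL^{4r+4}\,p/M^{4r}.$$

*Step 4: general series.* Let $t_L=\sum_{|\tau|>L}\|R(\tau)\|$. If $t_L>\beta/2$, the claimed bound is trivial for large $C$. Otherwise, truncating $R$ at lag $L$ gives a series of memory $L$ that satisfies (A1), and (A2) with $\beta/2$ in place of $\beta$. Step 3 applies to it.

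By (4), the truncation changes each of $\Gamma$ and $\bar\Gamma$ by at most $\sqrt{np}\,t_L$ in Frobenius norm. Inequality (5) and the triangle inequality for $h$ complete the proof. $\blacksquare$

## References

[1] J. K. Tugnait, "On sparse high-dimensional graphical model learning for dependent time series," arXiv:2111.07897, 2021.

[2] R. Dahlhaus, "Graphical interaction models for multivariate time series," *Metrika*, vol. 51, 2000.

[3] D. R. Brillinger, *Time Series: Data Analysis and Theory*, expanded ed., 1981.

[4] N. Tran, O. Abramenko and A. Jung, "On the sample complexity of graphical model selection from non-stationary samples," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[5] G. Wahba, "On the distribution of some statistics useful in the analysis of jointly stationary time series," *Ann. Math. Statist.*, vol. 39, 1968.

[6] G. K. Golubev, M. Nussbaum and H. H. Zhou, "Asymptotic equivalence of spectral density estimation and Gaussian white noise," *Ann. Statist.*, vol. 38, 2010.

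[7] S. Subba Rao and J. Yang, "Reconciling the Gaussian and Whittle likelihood with an application to estimation in the frequency domain," *Ann. Statist.*, vol. 49, 2021.

[8] P. Loubaton and A. Rosuel, "Properties of linear spectral statistics of frequency-smoothed estimated spectral coherence matrix of high-dimensional Gaussian time series," *Electron. J. Statist.*, vol. 15, 2021.

[9] P. Loubaton, A. Rosuel and P. Vallet, "Correlation tests and sample spectral coherence matrix in the high-dimensional regime," arXiv:2501.04371, 2025.

[10] B. Deitmar, "Marchenko–Pastur laws for Daniell smoothed periodograms," arXiv:2408.14618, 2024.

[11] P. D. Welch, "The use of fast Fourier transform for the estimation of power spectra," *IEEE Trans. Audio Electroacoust.*, vol. 15, 1967.

[12] R. R. Coifman and Y. Meyer, "Remarques sur l'analyse de Fourier à fenêtre," *C. R. Acad. Sci. Paris, Sér. I*, vol. 312, 1991.

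[13] W. Kozek and A. F. Molisch, "Nonorthogonal pulseshapes for multicarrier communications in doubly dispersive channels," *IEEE J. Sel. Areas Commun.*, vol. 16, 1998.

[14] K. Gröchenig and Yu. Lyubarskii, "Gabor (super)frames with Hermite functions," *Math. Ann.*, vol. 345, 2009.

[15] E. Knill and R. Laflamme, "Theory of quantum error-correcting codes," *Phys. Rev. A*, vol. 55, 1997.

[16] A. Onatski, M. J. Moreira and M. Hallin, "Asymptotic power of sphericity tests for high-dimensional data," *Ann. Statist.*, vol. 41, 2013.

[17] M. B. Hastings, "Random unitaries give quantum expanders," *Phys. Rev. A*, vol. 76, 2007.

[18] T. Nishiyama, "A tight lower bound for the Hellinger distance with given means and variances," arXiv preprint, 2020.

[19] E. Meckes and M. Meckes, "Spectral measures of powers of random matrices," *Electron. Commun. Probab.*, vol. 18, 2013.

[20] R. Adamczak, "A note on the Hanson–Wright inequality for random vectors with dependencies," *Electron. Commun. Probab.*, vol. 20, 2015.

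[21] N. Deb, Y. Kim and S. Basu, "Inference for high-dimensional sparse spectral precision matrices," arXiv:2606.07986, 2026.

[22] L. Wang, L. Shen and Z. Zhou, "Sparse spectral precision matrix estimation for high-dimensional time series," arXiv:2611.41520, 2026.
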